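\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Pro}[The]{Proposition}
\newtheorem{Cor}[The]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[The]{Definition}
\newtheorem{Rem}[The]{Remark}
\newtheorem{Exa}[The]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Sreg}{\Sigma_{\mathrm{reg}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\title{The infinite stiffness limit of implicit mass-matrix penalization\\ for generically independent analytic constraints}
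\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plech\'a\v{c} and Rousset identified the infinite stiffness limit of Langevin dynamics in $\R^d$ with implicit mass-matrix penalization (IMMP), assuming that the $n$ fast degrees of freedom have a Jacobian of full rank on the slow set. Here the rank may drop on a compact set $S$ of dimension less than $d-n$, near which the fast degrees of freedom are real-analytic. The type of singularity is not otherwise restricted. We assume a non-degeneracy condition at infinity, smooth potentials bounded below, and initial data away from $S$, with bounded density if the friction is degenerate. Positions and energies are then shown to converge in probability, uniformly on bounded time intervals. The limit follows the constrained dynamics with Fixman potential until it collides with $S$. There it keeps its energy and its velocity along $S$, and leaves on a branch selected by the auxiliary variable. At a transversal crossing of two hypersurfaces it always turns. If $\dim S\le d-n-2$, there are no collisions. An example with $\dim S=d-n$, in which even tightness fails, shows that the dimension condition cannot be dropped.
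\end{abstract}

\section{Introduction}
We study the stiff limit of a mass-penalized Langevin dynamics when the set of slow configurations has singular points. The aim is to decide whether an effective dynamics still exists, and to describe what it does at a crossing, a cusp or a conical point.

In molecular simulation, stiff bonds and angles confine the position $q\in\R^d$ near the zero set $\mathcal M_0$ of $n$ fast degrees of freedom $\xi=(\xi_1,\dots,\xi_n)$. This set need not be a manifold. The computations in \cite{MTCW} identify the conformation space of cyclo-octane with a sphere and a Klein bottle meeting along two circles. Simple linkages also have crossing branches, and the crossings dominate their free energy at low temperature \cite{MSS}.

Earlier work on limits of this kind falls into two groups.
\begin{description}
\item[{\rm (i)}] Regular slow sets. The deterministic theory is classical \cite{RU,BS}, and overdamped limits are covered by \cite{Kat}. For kinetic Langevin dynamics there is the formal analysis of \cite{Rei}, and quantitative results for affine constraints were recently proved in \cite{HNS}.
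\item[{\rm (ii)}] Singular or degenerating sets. Kourganoff \cite{Kou} proves that geodesics of flattened surfaces converge to billiard trajectories, under a curvature condition at the fold. Bolotin \cite{Bol} studies collisions with submanifolds of higher codimension, where conservation laws leave the outgoing direction undetermined. For overdamped dynamics near an analytic zero set, Larsson \cite{Lar} obtains limits of Dirichlet forms and candidate dynamics on the strata, without proving convergence of the processes.
\end{description}

The IMMP method of Plech\'a\v{c} and Rousset \cite{PR} treats a stiff potential $U(q,\xi(q)/\epsilon)$ by adding a massive variable $z\in\R^n$ and the constraint $\xi(q)=z/\nu$. A similar lifting is used in Bayesian inference \cite{AGT}. The proposition ``Infinite stiffness limit'' in \cite[Section~6.2]{PR} states that, as $\epsilon\to0$ and $\epsilon\nu\to\bar\nu$, the process converges weakly to a Langevin process on $\mathcal M_0\times\R^n$, corrected by the Fixman potential $\frac12\log\det G$. Here $G=\nabla^T\xi\,\nabla\xi$, and it is assumed that the set
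\[
S=\{q:\ \xi(q)=0,\ \det G(q)=0\}
\]
is empty. The proof rests on the continuity of the coefficients in $1/\nu$. Near $S$ this continuity is lost. The curvature of the constraint may be unbounded, and the Fixman potential tends to $-\infty$, so it attracts the system towards the singularities.

We replace $S=\emptyset$ by the assumption that $\xi$ is analytic near $S$ and $\dim S<d-n$. This is what we mean by generically independent constraints. Under the conditions on the potential, the behavior at infinity and the initial data given in Section~\ref{s:set}, we obtain the following results.
\begin{enumerate}
\item The IMMP process converges in probability to a pathwise unique effective process, defined for all times (Theorem~\ref{t:main}). Convergence is locally uniform in time for positions and energies, and holds in $L^2_{\rm loc}$ for velocities.
\item The limit meets $S$ finitely often in bounded time. At a collision at $(q_*,z_*)$ its energy and its velocity along $S\times\R^n$ are continuous. It leaves on the branch that is joined to the incoming one by the nearby level set $\xi=z_*/\nu$.
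\item If $\dim S\le d-n-2$, the limit never meets $S$, and the effective equation of \cite{PR} holds unchanged (Corollary~\ref{c:nowall}). If $\dim S=d-n-1$, collisions can have positive probability (Proposition~\ref{p:can}).
\item If $\dim S=d-n$, the positions need not be tight (Proposition~\ref{p:sharp}).
\end{enumerate}
These statements concern continuous time. We do not treat numerical integrators, and we give no rate of convergence across collisions.

Section~\ref{s:geo} contains the geometric estimates. The main one, Lemma~\ref{l:force}, shows that the singular forces have a uniformly integrable component along $S$. The underlying mechanism, a bounded total turning combined with a normal almost orthogonal to the wall, appears for single geodesics in \cite{Kou}. Here it is obtained in the mean from the co-area formula, so that no normal form of the singularity is needed. In Section~\ref{s:eff} we define the effective process and prove uniqueness, although its speed is infinite at each collision. Convergence is proved in Section~\ref{s:lim}, where the invariant measure is used to avoid small sets in the manner of Aizenman \cite{Aiz}. Explicit models are analyzed in Section~\ref{s:ex}.

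\section{Penalized Langevin processes and singular slow sets}\label{s:set}
After a linear change of variables and a choice of units, both mass matrices are the identity and the inverse temperature is $1$. We write $\eta=1/\nu\in(0,1]$, $x=(q,z)$ and $v=\dot x$. The constraint manifold, the Fixman potential and the Hamiltonian are
\[
\Sigma_\eta=\{x:\xi(q)=\eta z\},\qquad
F_\eta=\tfrac12\log\det(G+\eta^2\Id),\qquad
H_\eta=\tfrac12|v|^2+U_\eta(x)+F_\eta(q).
\]
The manifold $\Sigma_\eta$ has dimension $d$. Let $P_\eta(q)$ be the orthogonal projector onto $\{(\dot q,\dot z):\nabla^T\xi(q)\dot q=\eta\dot z\}$.

\begin{Def}[IMMP process \cite{PR}]
Let $\Gamma=\mathrm{diag}(\gamma,\gamma_z)$ be constant, symmetric and non-negative, let $\sigma\sigma^T=2\Gamma$, and let $B$ be a Brownian motion. The IMMP process $X^\eta=(x^\eta,v^\eta)\in T\Sigma_\eta$ solves
\begin{equation}\label{e:sde}
dx=v\,dt,\qquad
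dv=(\partial_vP_\eta)v\,dt-P_\eta(\nabla U_\eta+\nabla F_\eta+\Gamma v)\,dt+P_\eta\sigma\,dB ,
\end{equation}
where $\partial_vP_\eta$ is the derivative of $P_\eta$ in the direction $v$.
\end{Def}

This is the system of \cite{PR} with the Lagrange multipliers eliminated. The vector $(\partial_vP_\eta)v$ is normal to $\Sigma_\eta$, so the energy $h^\eta_t=H_\eta(X^\eta_t)$ satisfies
\begin{equation}\label{e:energy}
dh=\big(\Tr(P_\eta\Gamma)-v^T\Gamma v\big)\,dt+v^T\sigma\,dB .
\end{equation}
We let $\eta\to0$ along a sequence and assume the following.
\begin{description}
\item[{\rm (A1)}] The functions $\xi$ and $U_\eta\ge0$ are smooth, and $U_\eta\to U_0$ locally uniformly with all derivatives. The function $|\xi|+\det G$ is bounded away from zero outside a compact set.
\item[{\rm (A2)}] The map $\xi$ is real-analytic near $S$, and $\dim S<d-n$. The set $S$ may be empty.
\end{description}
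The stiff limit is the case $U_\eta(x)=U(q,z/(\epsilon\nu))$ with $\epsilon\nu\to\bar\nu\in(0,\infty]$. The choice $U_\eta=V(q)$ gives the large penalty limit of \cite[Section~3.3]{PR}. Condition (A1) takes the place of the global Lipschitz conditions of \cite{PR}, and makes $S$ compact.

For fixed $\eta$ we have $F_\eta\ge n\log\eta$, and the drift in \eqref{e:energy} is bounded above, so there is no explosion. Let $\HH^k$ denote Hausdorff measure. The canonical measure $m_\eta=e^{-H_\eta}\HH^d(dx)\HH^d(dv)$ on $T\Sigma_\eta$ is invariant, and is reversible up to the flip $v\mapsto-v$ \cite{PR,LRS}. When its mass is infinite, this follows by adding a confining potential outside a ball and letting the radius grow.

Put $\OO=\{(x,v):\det G(q)>0\}$ and $\Sreg=(\mathcal M_0\setminus S)\times\R^n$. On $\OO$ the coefficients of \eqref{e:sde} converge locally smoothly to those with $\eta=0$. We consider two kinds of initial data.
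\begin{description}
\item[{\rm (I1)}] $\Gamma$ is positive definite, and the $X^\eta_0$ are deterministic and converge to some $X_0\in T\Sreg$.
\item[{\rm (I2)}] $\Gamma$ is arbitrary, possibly zero. The $X^\eta_0$ are independent of $B$, converge in probability to $X_0$, and
\begin{equation}\label{e:dom}
\text{their laws are supported in a fixed compact subset of $\OO$ and bounded by $Cm_\eta$.}
\end{equation}
\end{description}
Constants $c,C$ never depend on $\eta$. Assumptions (A1) and (A2) are in force except in Section~\ref{s:sharp}.

\section{Geometry of the penalized constraints}\label{s:geo}
The facts (F1)--(F4) on subanalytic sets are stated in Appendix~\ref{s:app}. Fix a finite union $K$ of closed cubes which contains $S$ in its interior and near which $\xi$ is analytic. If $S=\emptyset$, take $K=\emptyset$; this section is then void. By (A1) there is $\delta>0$ such that $|\xi|+\det G\ge2\delta$ outside $K$. We set
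\[
\rho(x)=\dist(q,S),\qquad \Lambda_\eta=1+|F_\eta| .
\]

\subsection{Volume estimates}
\begin{Lem}\label{l:vol}
There is $\alpha\in(0,\frac12]$ such that, for all $R\ge1$, $r>0$ and $\eta\in(0,1]$, the set $\Sigma^R_\eta=\Sigma_\eta\cap\{q\in K,|z|\le R\}$ satisfies
\[
\rho\le CRe^{2\alpha F_\eta}\ \text{ on }\Sigma_\eta^R,\qquad
\HH^d(\Sigma^R_\eta\cap\{\rho\le r\})\le CR^nr,\qquad
\int_{\Sigma^R_\eta}e^{-\alpha F_\eta}\,d\HH^d\le CR^{n+1}.
\]
\end{Lem}
\begin{proof}
The function $e^{2F_\eta}$ is bounded on $K$ and is at least $\max(\det G,\eta^{2n})$. Hence $|\xi|+\det G\le CRe^{F_\eta/n}$ on $\Sigma^R_\eta$, and (F2) gives the first bound.

For $r\le1$, the set $\{\rho\le r,|z|\le R\}$ is covered by $Cr^{-(d-n-1)}(R/r)^n$ balls of radius $r$. Each meets $\Sigma^R_\eta$ in volume at most $Cr^d$, by (F1). Covering by unit balls gives likewise $\HH^d(\Sigma^R_\eta)\le CR^n$. This proves the second bound.

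The first two bounds show that $\{e^{-\alpha F_\eta}\ge t\}$ has volume at most $CR^{n+1}\min(1,t^{-2})$ in $\Sigma^R_\eta$. Integration in $t$ gives the third.
\end{proof}

\subsection{The wall and the pairing of branches}
Consider a point near which $S\times\R^n$ is an analytic manifold of dimension $d-1$. Choose there an analytic parametrization $\varphi_0(s)$ and an analytic orthonormal normal frame $E(s)$. A \emph{box} around the point is a set
\[
\NN=\{\varphi_0(s)+E(s)y:\ s\in Q,\ y\in\R^{n+1},\ |y|\le r_0\},
\]
where $Q\subset\R^{d-1}$ is an open ball. Boxes are taken so small that, near $\overline\NN$, we have $q\in K$, the pair $(s,y)$ is an analytic coordinate system, and $\rho=|y|$. At $y=0$ the vectors $\nabla s_i$ are tangent to $S\times\R^n$.

\begin{Lem}\label{l:wall}
There is a closed subanalytic set $\EE\subset S\times\R^n$ of dimension at most $d-2$ such that the \emph{wall} $\WW=(S\times\R^n)\setminus\EE$ is empty or an analytic manifold of dimension $d-1$. In every sufficiently small box around a point of $\WW$ the following hold.
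\begin{description}
\item[{\rm (a)}] The set $\Sreg\cap\NN$ is a disjoint union of finitely many \emph{half-sheets}, possibly none. On each of them
\begin{equation}\label{e:sheet}
x=\varphi(s,\rho)=\varphi_0(s)+\rho E(s)\omega,\qquad F_0=\kappa\log\rho+\psi,\qquad (s,\rho)\in Q\times(0,r_0].
\end{equation}
Here $\kappa>0$, $|\omega|=1$, and $\omega,\psi$ are analytic in $(s,\rho^{1/k})$ up to the boundary, for some integer $k$.
\item[{\rm (b)}] For small $\eta>0$, the Gram determinant of $P_\eta\nabla s_1,\dots,P_\eta\nabla s_{d-1}$ is at least $c>0$ on $\Sigma_\eta\cap\NN$.
\end{description}
\end{Lem}
\begin{proof}
Statement (a) does not involve $z$, so we work in $\R^d$. Outside a subanalytic set of dimension at most $d-n-2$, the set $S$ is a finite union of relatively open analytic graphs of dimension $d-n-1$. Each has a subanalytic analytic normal frame, by Gram--Schmidt. Denote its parameter by $s'$.

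In a subanalytic tubular neighborhood of such a graph, consider the triples $(s',\rho,y/\rho)$ that represent points of $\mathcal M_0\setminus S$. They form a subanalytic set of dimension at most $d-n$, which is the dimension of the $(s',\rho)$-space. By analytic cell decomposition, this set is a finite disjoint union of analytic graphs $\omega(s',\rho)$ over bands $0<\rho<r(s')$, with $r$ continuous and $s'$ outside a set of lower dimension.

Apply (F3) to $\omega$ and to $\det G$ on each graph. Discard the exceptional sets of (F3) and the zeros of the leading Puiseux coefficient of $\det G$. This gives \eqref{e:sheet}, with $\kappa>0$ because $\det G$ vanishes on $S$. We put into $\EE$ the closures of all discarded sets, multiplied by $\R^n$.

For (b), apply (F4) to the function $\eta$ on $\{(x,\eta):q\in K,\ 0\le\eta\le1,\ \xi(q)=\eta z\}$, compatibly with $S\times\R^n\times\{0\}$. Add to $\EE$ the closures of the strata of dimension at most $d-2$ in the latter set. If (b) failed, the determinant would tend to zero along points $x_j\in\Sigma_{\eta_j}$ with $\eta_j\to0$ and $x_j\to x\in\overline\NN$.

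If $\rho(x)>0$, then $P_{\eta_j}(x_j)\to P_0(x)$. This is a contradiction, since $s$ is a submersion on the half-sheets. If $\rho(x)=0$, we may assume that the points $(x_j,\eta_j)$ lie in one stratum. The kernel of $d\eta$ on this stratum is contained in $T_{x_j}\Sigma_{\eta_j}$. Thom's condition therefore gives $P_{\eta_j}\nabla s_i(x_j)\to\nabla s_i(x)$ for every $i$, again a contradiction.
\end{proof}

\begin{Lem}\label{l:pair}
Fix such a box and $0<r<r_0$. For small $\eta$, the set $\Sigma_\eta\cap\NN\cap\{\rho\ge r\}$ consists of one graph over $(s,\rho)\in Q\times[r,r_0]$ for each half-sheet, and this graph converges to the half-sheet in $C^1$. A connected component of $\Sigma_\eta\cap\NN$ that meets one of the graphs contains exactly two of them. It is diffeomorphic to $Q\times[0,1]$, with $s$ as the first projection. The resulting pairing of half-sheets does not depend on $\eta$.
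\end{Lem}
\begin{proof}
At a point of a half-sheet, $(s,\rho,\xi)$ are local coordinates of $\R^{d+n}$. The first assertion follows from the implicit function theorem and compactness.

With Lemma~\ref{l:wall}(b), it follows that for small $\eta_0$ the map $(x,\eta)\mapsto(s,\eta)$ from $\{(x,\eta):x\in\Sigma_\eta\cap\NN,\ 0<\eta<\eta_0\}$ to $Q\times(0,\eta_0)$ is a proper submersion. So is its restriction to the boundary $\rho=r_0$. By Ehresmann's theorem it is a trivial bundle. The fiber is a compact one-dimensional manifold with one boundary point for each half-sheet. Its components are circles and arcs, and each arc has two ends.
\end{proof}

\begin{Def}[Paired half-sheets]
Two half-sheets are \emph{paired} if their graphs lie in the same component in Lemma~\ref{l:pair}. Equivalently, let $(q_*,z_*)\in\WW$ and let $N$ be the normal space to $S$ at $q_*$. The half-sheets are paired if, for small $\eta$, an arc of the curve
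\begin{equation}\label{e:fiber}
\{q\in q_*+N:\ |q-q_*|\le r_0,\ \xi(q)=\eta z_*\}
\end{equation}
runs from one to the other.
\end{Def}
Decreasing $r_0$ only trims the ends of the arcs, so the pairing does not depend on the box.

\subsection{Singular forces along the wall}
Fix a box and let $e=\nabla s_i$ for some $i$. The components along $e$ of the constraint force and of the Fixman force are controlled by
\[
I_\eta=|e-P_\eta e|\sum_{j,l}|P_\eta\nabla(P_\eta)_{jl}|+|e\cdot P_\eta\nabla F_\eta| .
\]
\begin{Lem}[Uniform integrability]\label{l:force}
For every $p\ge0$, and all $\eta\in(0,1]$ and $0<r<r_0$,
\[
\int_{\Sigma_\eta\cap\NN\cap\{\rho\le r\}}(1+I_\eta)\,\Lambda_\eta^p\,d\HH^d\le C_p\,r^{1/2}.
\]
\end{Lem}
\begin{proof}
Let $L$ range over a subanalytic family of $(d-1)$-dimensional submanifolds of $\NN$. We first show that
\begin{equation}\label{e:tilt}
\int_{L\cap\{\rho\le r\}}\dist(e,T_xL)\,d\HH^{d-1}\le Cr .
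\end{equation}
The spaces $T_xL$ and $\ker dy$ have the same dimension. The largest distance from a unit vector of one space to the other space is therefore symmetric in the two. Computed from $T_xL$, it is at most $C\sum_j|\nabla^Ly_j|$, where $\nabla^L$ is the gradient along $L$. Since $dy(e)=0$ at $y=0$, we obtain
\[
\dist(e,T_xL)\le C\rho+C\sum_j|\nabla^Ly_j| .
\]
By (F1), $\HH^{d-1}(L)\le C$. By the co-area formula and (F1) again,
\[
\int_{L\cap\{\rho\le r\}}|\nabla^Ly_j|\,d\HH^{d-1}
\le\int_{-r}^r\HH^{d-2}\big(L\cap\{y_j=u,\ \nabla^Ly_j\ne0\}\big)\,du\le Cr .
\]
This proves \eqref{e:tilt}.

Now let $f$ be $F_\eta$ or an entry of $P_\eta$. Take for $L$ the sets $\Sigma_\eta\cap\{f=t,\ P_\eta\nabla f\ne0\}$ in the interior of $\NN$. They belong to a single subanalytic family, because the level sets of $F_\eta$ are those of $\det(G+\eta^2\Id)$. The space $T_xL$ lies in $T_x\Sigma_\eta$ and is orthogonal to $P_\eta\nabla f$. Hence both $|e-P_\eta e|\,|P_\eta\nabla f|$ and $|e\cdot P_\eta\nabla f|$ are at most $\dist(e,T_xL)\,|P_\eta\nabla f|$.

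Split the domain of integration into the shells $A_m=\{m\le\Lambda_\eta<m+1\}$, $m\ge1$. Since $F_\eta$ is bounded above on $\NN$, Lemma~\ref{l:vol} gives
\[
\rho\le r_m:=\min(r,Ce^{-2\alpha m})\le Cr^{1/2}e^{-\alpha m}\quad\text{on }A_m,\qquad \HH^d(A_m)\le Cr_m .
\]
On $A_m$ each function $f$ takes its values in a set of length at most $2$. The co-area formula on $\Sigma_\eta$ and \eqref{e:tilt} thus give $\int_{A_m}I_\eta\,d\HH^d\le Cr_m$. It remains to multiply by $(m+1)^p$ and sum over $m$.
\end{proof}

\section{The effective dynamics}\label{s:eff}
\subsection{Description of the process}
\begin{Def}[Effective Langevin process with collisions]\label{d:eff}
Let $x$ be a continuous adapted process in $\Sreg\cup\WW$ with $x_0\in\Sreg$. The times at which $x_t\in\WW$ are its \emph{collisions}. We call $x$ an \emph{effective process} if almost surely the following hold.
\begin{description}
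\item[{\rm (i)}] There are finitely many collisions in each bounded interval. Between them $x$ is $C^1$, and $X=(x,v)=(x,\dot x)$ solves \eqref{e:sde} with $\eta=0$. Precisely, for $f\in C_c^\infty(\OO)$ the process $f(X_t)$, set to $0$ at collisions, has the It\^o differential prescribed by that equation.
\item[{\rm (ii)}] Near each collision the energy $h_t=H_0(X_t)$ extends continuously, and the nearest-point projection of $x_t$ on $\WW$ is $C^1$.
\item[{\rm (iii)}] The half-sheets occupied just before and just after a collision are paired.
\end{description}
\end{Def}

We need variables that remain finite at a collision. Fix a half-sheet \eqref{e:sheet} and put $\ell=\log(1/\rho)$. Let $\mathcal A$ be the class of functions that are smooth in $(s,\rho^{1/k})$ up to $\rho=0$. It is stable under $\partial_s$ and $\rho\partial_\rho$. Hence it contains the derivatives $\varphi_s,\varphi_\rho,\varphi_{ss},\varphi_{s\rho}$.

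At $\rho=0$, $\varphi_\rho$ is a unit vector orthogonal to the columns of $\varphi_s$. So $\mathcal A$ also contains $P_0$, and the unit tangent vector $\mathbf m$ which is orthogonal to those columns and has $\mathbf m\cdot\varphi_\rho>0$. Put $a=\varphi_s^Tv$ and $w=\mathbf m\cdot v$. Then
\begin{equation}\label{e:w}
\begin{gathered}
v=\varphi_s(\varphi_s^T\varphi_s)^{-1}a+w\,\mathbf m,\qquad
\dot\rho=\frac{w}{\mathbf m\cdot\varphi_\rho},\\
w^2=2\kappa\ell+2(h-U_0-\psi)-a^T(\varphi_s^T\varphi_s)^{-1}a .
\end{gathered}
\end{equation}
The normal term of \eqref{e:sde} is annihilated by $\varphi_s^T$, so that
\[
da=\big[(\varphi_{ss}\dot s+\varphi_{s\rho}\dot\rho)^Tv-\partial_s(U_0\circ\varphi+\psi)-\varphi_s^T\Gamma v\big]\,dt+\varphi_s^T\sigma\,dB .
\]

Let $Z=(s,a,h)$ range over a compact ball, and let $\ell$ be large. Then $|w|\asymp\sqrt\ell$, so $w$ keeps its sign. For either sign, \eqref{e:energy} and the formulas above give a closed system
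\begin{equation}\label{e:Z}
dZ=b(Z,\ell)\,dt+g(Z,\ell)\,dB,\qquad \dot\rho=\Phi(Z,\ell).
\end{equation}
Here $b$ and $g$ are polynomials in $(a,w)$, of degree at most $2$ and $1$ respectively, with coefficients in $\mathcal A$.

Let $D$ denote the derivative in $(Z,\ell)$. It is bounded on each function of $\mathcal A$. Moreover $|Dw|\le C/\sqrt\ell$, and $D(\mathbf m\cdot\varphi_\rho)=O(e^{-\ell/k})$ because $\mathbf m\cdot\varphi_\rho=1$ at $\rho=0$. Therefore
\begin{equation}\label{e:bounds}
|b|+|g|^2+|Db|+|Dg|\le C\ell,\qquad |\Phi|\asymp\sqrt\ell,\qquad |D\Phi|\le C/\sqrt\ell .
\end{equation}
Finally, $a=\varphi_s^T\varphi_s\,\dot s+O(\rho^{1/k}|v|)$, and $|v|\le C\sqrt\ell$ when $h$ is bounded. By (ii), $Z$ is thus continuous across a collision.

\subsection{Uniqueness through collisions}
\begin{Pro}[Pathwise uniqueness]\label{p:uniq}
Two effective processes with the same initial state and the same Brownian motion coincide.
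\end{Pro}
\begin{proof}
Let $\tau$ be the infimum of the times at which they differ. The coefficients are locally Lipschitz on $\OO$, so on $\{\tau<\infty\}$ the time $\tau$ is a collision. By (ii) and (iii), both processes leave on the same half-sheet, with the same $Z_\tau$ and with $w>0$. We show that they agree for a further positive time, which forces $\tau=\infty$.

By a countable decomposition into events known at time $\tau$, we may fix the box, the half-sheet, and a compact ball that contains $Z_\tau$ in its interior. Shift time so that $\tau=0$, and mark the second process with a prime. Let $\theta>0$ be the first time at which $Z$ or $Z'$ reaches the boundary of the ball, or $\rho$, $\rho'$ or $t$ reaches a small constant.

Put $\lambda_t=\log(1/t)$. Integrating $\dot\rho\asymp\sqrt{\log(1/\rho)}$ gives $t\asymp\rho_t/\sqrt{\ell_t}$. Hence, for $0<t\le\theta$,
\[
\rho_t\asymp\rho'_t\asymp t\sqrt{\lambda_t},\qquad \ell_t\asymp\ell'_t\asymp\lambda_t .
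\]
In particular $L_t=\sup_{0<u\le t}|\ell_u-\ell'_u|$ is finite. With $\Delta_t=\sup_{u\le t}|Z_u-Z'_u|$, the bounds \eqref{e:bounds} yield
\[
|\ell_t-\ell'_t|\le\frac{C|\rho_t-\rho'_t|}{t\sqrt{\lambda_t}}
\le\frac{C}{t\sqrt{\lambda_t}}\int_0^t\frac{\Delta_u+L_u}{\sqrt{\lambda_u}}\,du
\le\frac{C}{\lambda_t}(\Delta_t+L_t).
\]
The right-hand side increases with $t$, and we may assume that $C/\lambda_t\le\frac12$. Thus $L_t\le\Delta_t$.

The coefficients in \eqref{e:Z} are $O(\lambda_t)$, so the integral equation for $Z$ holds from time $0$. Doob's inequality and \eqref{e:bounds} now give
\[
\E\Delta_{t\wedge\theta}^2\le C\int_0^t\lambda_u^2\,\E\Delta^2_{u\wedge\theta}\,du .
\]
Since $\lambda^2$ is integrable at $0$, Gronwall's lemma shows that $\Delta_\theta=L_\theta=0$.
\end{proof}

\section{The infinite stiffness limit}\label{s:lim}
\subsection{Stability of the penalized process}
We first reduce deterministic initial data to \eqref{e:dom}.

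\begin{Lem}\label{l:dom}
Assume {\rm (I1)} and let $0<p<1$. There are $t_0>0$ and a compact set $\mathcal K\subset\OO$ with the following property for small $\eta$. The event $A^\eta=\{X^\eta_t\in\mathcal K\text{ for all }t\le t_0\}$ has probability at least $p$, and the law of $X^\eta_{t_0}$ given $A^\eta$ is bounded by $Cm_\eta$.
\end{Lem}
\begin{proof}
Let $\mathcal K$ be a small closed ball around $X_0$. Near $x_0$ the manifolds $\Sigma_\eta$ are graphs over $T_{x_0}\Sreg$, and they converge smoothly. In these coordinates \eqref{e:sde} reads $d\zeta=u\,dt$, $du=b_\eta\,dt+g_\eta\,dB$. Modify the coefficients outside $\mathcal K$ so that they are bounded and Lipschitz and $g_\eta g_\eta^T$ is elliptic, all uniformly in $\eta$.

The first claim then holds for small $t_0$. By \cite[Theorem~1.1]{DM}, the solution of such an equation has at time $t_0\le1$ a density at most $Ct_0^{-2d}$, where $C$ depends only on $d$ and these uniform bounds. The density of $m_\eta$ is bounded below on $\mathcal K$, which gives the second claim.
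\end{proof}

The energy is not bounded below uniformly in $\eta$. We must therefore exclude that friction drives it to $-\infty$ in bounded time. Let $\tau_R=\inf\{t:|x^\eta_t|+|h^\eta_t|\ge R\}$.

\begin{Lem}\label{l:energy}
Under \eqref{e:dom}, $\PP(\tau_R\le T)\le C_T/R$ whenever $\eta R\le\delta$.
\end{Lem}
\begin{proof}
By invariance, the law of $X^\eta_t$ is bounded by $Cm_\eta$ for all $t$. Consider
\[
\Theta=\one_K(q)\exp\big(\tfrac\alpha4|v|^2+(1-\alpha)H_\eta-|z|\big).
\]
We have $\Theta e^{-H_\eta}\le\one_K\exp(-\frac\alpha4|v|^2-\alpha F_\eta-|z|)$. Lemma~\ref{l:vol} therefore gives $\E\,\Theta(X^\eta_t)\le C$.

For $q\in K$ we have $\frac\alpha4|v|^2\le\Theta+|H_\eta|+|z|$. For $q\notin K$ and $t<\tau_R$ we have $|\xi|\le\delta$, hence $\det G\ge\delta$ and $|v|^2\le2H_\eta-\log\delta$. Put $\Psi_t=\sup_{u\le t\wedge\tau_R}(|x^\eta_u|+|h^\eta_u|)$. By \eqref{e:energy} and the Burkholder--Davis--Gundy inequality, for $t\le T$,
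\[
\E\Psi_t\le C_T+C\,\E\int_0^{t\wedge\tau_R}|v^\eta_u|^2\,du\le C_T+C\int_0^t\E\Psi_u\,du .
\]
The constants do not depend on $R$. Gronwall's lemma and Markov's inequality finish the proof.
\end{proof}

Call a smooth compactly supported vector field $Y$ on $\R^{d+n}$ \emph{admissible} if it is of one of two kinds. Either its support lies in $\{\det G>0\}$, or $Y=\chi\nabla s_i$ with $\chi$ supported in the interior of a box.

\begin{Pro}[Asymptotic stability]\label{p:tight}
Assume {\rm (I1)} or {\rm (I2)}. The processes $x^\eta$, $h^\eta$ and $J^\eta_Y=Y(x^\eta)\cdot v^\eta$, for admissible $Y$, are tight for locally uniform convergence. Every limit in law $x$ of $x^\eta$ almost surely stays in $\Sreg\cup\WW$, and $\PP(x_t\in\WW)=0$ for each $t$.
\end{Pro}
\begin{proof}
In case (I1), the coefficients are bounded up to time $t_0$ on the event $A^\eta$ of Lemma~\ref{l:dom}. Since $p$ is arbitrary, we may condition on $A^\eta$ and restart at $t_0$. So assume \eqref{e:dom}. By Lemma~\ref{l:energy} we may also stop at $T\wedge\tau_R$. Constants now depend on $T$ and $R$.

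For $t<\tau_R$ we have $|v|^2\le C\Lambda_\eta$ and $e^{-H_\eta}\le e^R$. Integrating over this ball of velocities gives, for $f\ge0$ and $j\ge0$,
\begin{equation}\label{e:occ}
\E\big[\one_{t<\tau_R}f(x^\eta_t)(1+|v^\eta_t|^2)^j\big]\le C_j\int_{\Sigma_\eta\cap\{|x|\le R\}}f\,\Lambda_\eta^{j+d/2}\,d\HH^d .
\end{equation}
Every power of $\Lambda_\eta$ has a bounded integral over this set. Over $K$ this follows from Lemma~\ref{l:vol}. Elsewhere $\Lambda_\eta$ is bounded and $\Sigma_\eta$ converges smoothly.

\smallskip\noindent\emph{Positions and energies.} By \eqref{e:occ} we have $\E[\one_{t<\tau_R}|v^\eta_t|^8]\le C$. The increments of the stopped processes $x^\eta$ and $h^\eta$ over $[u,t]$ thus have fourth moments at most $C|t-u|^2$. This gives their tightness.

\smallskip\noindent\emph{Small sets.} Limits take values in $\mathcal M_0\times\R^n$. By \eqref{e:occ}, Lemma~\ref{l:vol} and the Cauchy--Schwarz inequality,
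\[
\PP(t<\tau_R,\ \rho(x^\eta_t)\le r)\le Cr^{1/2}.
\]
Hence $\PP(\rho(x_t)=0)=0$.

By (F1), the part of $\Sigma_\eta\cap\{|x|\le R\}$ within distance $2r$ of $\EE$ has volume at most $Cr^{-(d-2)}r^d=Cr^2$. For small $r$, a path that comes within distance $r$ of $\EE$ travels a length at least $r$ in this part. By \eqref{e:occ} and H\"older's inequality, the probability of that event is at most
\[
\frac1r\,\E\int_0^{T\wedge\tau_R}|v^\eta_t|\,\one_{\dist(x^\eta_t,\EE)\le2r}\,dt\le\frac Cr\,(r^2)^{3/4}=Cr^{1/2}.
\]
So every limit avoids $\EE$.

\smallskip\noindent\emph{Momenta.} The diffusion coefficient of $J^\eta_Y$ is bounded. For a field of the first kind, so is the drift. For $Y=\chi e$ with $e=\nabla s_i$, the drift is
\[
v\cdot\partial_vY+\chi\,(e-P_\eta e)\cdot(\partial_vP_\eta)v-\chi\,e\cdot P_\eta(\nabla U_\eta+\nabla F_\eta+\Gamma v),
\]
because $(\partial_vP_\eta)v$ is normal. Its size is at most $C(1+|v|^2)(1+I_\eta)$.

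On $\{\rho>r\}$ the determinant of $G+\eta^2\Id$ is bounded below by Lemma~\ref{l:vol}, so the drift is bounded by a constant $C_r$. By \eqref{e:occ} and Lemma~\ref{l:force}, the drift accumulated in $\{\rho\le r\}$ has expected total variation at most $Cr^{1/2}$. For every $r$, the process $J^\eta_Y$ is therefore the sum of a tight process and a process whose expected supremum is at most $Cr^{1/2}$. Hence it is tight.
\end{proof}

\subsection{Convergence to the effective process}
\begin{The}[Infinite stiffness limit]\label{t:main}
Assume {\rm (A1)}, {\rm (A2)}, and either {\rm (I1)} or {\rm (I2)}. The effective process of Definition~\ref{d:eff} with initial state $X_0$ and Brownian motion $B$ exists for all times and is pathwise unique. For every $T>0$,
\[
\sup_{t\le T}\big(|x^\eta_t-x_t|+|h^\eta_t-h_t|\big)+\int_0^T|v^\eta_t-v_t|^2\,dt\longrightarrow0\qquad\text{in probability.}
\]
A given time $t$ is almost surely not a collision, and $v^\eta_t\to v_t$ in probability.
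\end{The}
\begin{proof}
Choose a countable family of admissible fields as follows. Near each point with $\det G>0$, some of them equal the coordinate vectors. Near each point of $\WW$, some of them equal $\nabla s_1,\dots,\nabla s_{d-1}$ for a box. Let $\Xi^\eta=(x^\eta,h^\eta,(J^\eta_Y)_Y)$.

Take two subsequences $\eta,\eta'$. By Proposition~\ref{p:tight} and Skorokhod's representation, we may assume after a further extraction that $(\Xi^\eta,\Xi^{\eta'},B)$ converges almost surely, locally uniformly, to some $(\Xi,\Xi',B)$. The last component is a Brownian motion in the filtration of the triple. We check in three steps that the position component $x$ of $\Xi$ is an effective process.

\smallskip\noindent\emph{Step 1: motion between collisions.} On the open set of times at which $x_t\in\Sreg$, the velocities converge locally uniformly to $v=\dot x$, and $h=H_0(x,v)$. By Proposition~\ref{p:tight} the remaining times form a null set. For $f\in C_c^\infty(\OO)$, the process $f(X^\eta)$ and the integrands in its It\^o differential converge locally uniformly. The stochastic integrals then converge as well \cite[Theorem~2.2]{KP}. This gives the equation in (i).

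\smallskip\noindent\emph{Step 2: conservation laws and isolation of collisions.} Let $t_*$ be a collision. Near $t_*$ the functions $s(x^\eta_t)$ converge in $C^1$, since their derivatives are among the $J^\eta_Y$. The energies converge uniformly. This gives (ii).

As $t\to t_*$ through regular times, $|v|^2=2(h-U_0-F_0)\to\infty$. By \eqref{e:sheet} we have $|v|\le C(|\dot s|+|\dot\rho|)$, so $|\dot\rho|\to\infty$. Suppose that there were a second collision close to $t_*$. Between the two there is a regular time, so $\rho$ has a positive interior maximum. There $\dot\rho=0$, which is impossible. The closed set of collisions is therefore discrete. Moreover $\dot\rho\to-\infty$ as $t\uparrow t_*$, and $\dot\rho\to+\infty$ as $t\downarrow t_*$.

\smallskip\noindent\emph{Step 3: the outgoing half-sheet.} Take $t_-<t_*<t_+$ close to $t_*$. For small $\eta$, the path $x^\eta([t_-,t_+])$ lies in one component $\mathcal C$ of $\Sigma_\eta\cap\NN$. Apply Lemma~\ref{l:pair} with $r<\min\rho(x_{t_\pm})$. It shows that the half-sheets of $x_{t_-}$ and $x_{t_+}$ are paired or equal. Suppose that they are equal.

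Since $\mathcal C\simeq Q\times[0,1]$, it carries a continuous unit field $\mathbf n$ tangent to the fibers of $s$. The orthogonal complement of $\mathbf n$ in $T\Sigma_\eta$ is spanned by the vectors $P_\eta\nabla s_i$. Lemma~\ref{l:wall}(b) gives
\[
|v^\eta-(v^\eta\cdot\mathbf n)\mathbf n|\le C\,\Big|\frac{d}{dt}s(x^\eta_t)\Big|\le C_1\qquad\text{on }[t_-,t_+],
\]
where $C_1$ does not depend on $t_\pm$ or on $\eta$.

The function $e^{2F_\eta}$ along $x^\eta$ converges uniformly to $\det G$ along $x$, which vanishes at $t_*$. If $t_\pm$ are close enough to $t_*$ and $\eta$ is small, we thus have $|v^\eta|>C_1$ on $[t_-,t_+]$. By Step~2 we also have $\dot\rho^\eta_{t_-}<-C_1$ and $\dot\rho^\eta_{t_+}>C_1$, where $\rho^\eta=\rho(x^\eta)$.

It follows that $v^\eta\cdot\mathbf n$ does not vanish on $[t_-,t_+]$. Also, at $t_\pm$ the derivative $\dot\rho^\eta$ has the sign of $(v^\eta\cdot\mathbf n)(\mathbf n\cdot\nabla\rho)$. Both points $x^\eta_{t_\pm}$ lie on the same connected graph over $(s,\rho)$, on which $\mathbf n\cdot\nabla\rho$ does not vanish. So $\dot\rho^\eta_{t_-}$ and $\dot\rho^\eta_{t_+}$ have the same sign. This contradiction proves (iii).

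\smallskip\noindent\emph{Conclusion.} The same steps apply to $\Xi'$, and the initial states agree. Proposition~\ref{p:uniq} gives $x=x'$. The other components are continuous and are determined by $x$ at regular times, so $\Xi=\Xi'$.

A sequence in a Polish space converges in probability if every pair of subsequences has a joint limit in law carried by the diagonal \cite[Lemma~1.1]{GK}. Hence $\Xi^\eta$ converges in probability on the original space. By Steps~1--3, applied along an almost surely convergent subsequence, the limit is an effective process.

Along any such subsequence, $v^\eta_t\to v_t$ at all regular times. The integrals $\int_0^T|v^\eta_t|^8dt$ are bounded in probability, by \eqref{e:occ} and Lemmas~\ref{l:dom} and~\ref{l:energy}. With Proposition~\ref{p:tight} this gives the statements on velocities.
\end{proof}

\begin{Cor}[Singularities of codimension at least two]\label{c:nowall}
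In Theorem~\ref{t:main}, suppose that $\dim S\le d-n-2$. Then the solution of \eqref{e:sde} with $\eta=0$ stays in $T\Sreg$ for all times, and $\sup_{t\le T}|X^\eta_t-X_t|\to0$ in probability. If moreover $U_\eta=U_0$ and $|X^\eta_0-X_0|\le C\eta$, then $\eta^{-1}\sup_{t\le T}|X^\eta_t-X_t|$ is bounded in probability.
\end{Cor}
\begin{proof}
The wall is empty. With probability close to one, $X$ therefore stays up to time $T$ in a fixed compact subset of $\OO$. On a compact neighborhood of this set in $\OO$, the coefficients are uniformly Lipschitz and converge uniformly. The rate is $O(\eta)$ when $U_\eta=U_0$. Gronwall's lemma, applied up to the exit from the neighborhood, gives both claims.
\end{proof}

\subsection{The limiting canonical measure}
Let $m_0=e^{-H_0}\HH^d(dx)\HH^d(dv)$ on $T\Sreg$.

\begin{Pro}\label{p:can}
Let $\Gamma$ be positive definite. The effective process is Markov, and $m_0$ is invariant and reversible up to the flip of velocities. If a connected component of $\Sreg$ contains a half-sheet, then $m_0$ has infinite mass. The process started in that component then has a collision before any given time $T>0$ with positive probability.
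\end{Pro}
\begin{proof}
For $f\in C_c(\OO)$ let $\mathcal T^\eta_tf(X)=\E_Xf(X^\eta_t)$, and define $\mathcal T_t$ likewise for the limit. Theorem~\ref{t:main} gives $\mathcal T^\eta_tf(X^\eta)\to\mathcal T_tf(X)$ whenever $X^\eta\to X\in T\Sreg$. At a fixed time the limit is almost surely in $T\Sreg$, so the Markov property passes to the limit.

Write $f^-(x,v)=f(x,-v)$. The identity
\[
\int f_1\,\mathcal T^\eta_tf_2\,dm_\eta=\int f_2^-\,\mathcal T^\eta_tf_1^-\,dm_\eta
\]
also passes to the limit, by dominated convergence in graph coordinates. Letting $f_1\uparrow1$ gives invariance.

The smooth function $\det G\ge0$ vanishes on $S$, so $\det G\le C\rho^2$. The mass above a half-sheet is thus at least $c\int_0^{r_0}d\rho/\rho=\infty$.

For the last claim, fix a compact ball of values of $Z$ on the half-sheet, and a small $r>0$. The matrix $P_0\sigma$ maps onto the tangent space, so every smooth curve in $\Sreg$ with the given initial velocity is a controlled trajectory. By the support theorem \cite{SV}, with positive probability the process is on the half-sheet at time $T/2$, with $\rho<r$, $w<0$, and $Z$ in the concentric ball of half the radius.

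Until $Z$ leaves the ball or $\rho$ vanishes, we have $-\dot\rho\asymp\sqrt\ell$. This period lasts at most $Cr$, and over it $\int\ell\,dt\le C\int_0^r\sqrt{\log(1/\rho)}\,d\rho$. By \eqref{e:bounds}, the drift and the quadratic variation accumulated by $Z$ tend to zero with $r$. For small $r$ the collision therefore comes first, with conditional probability at least $\frac12$.
\end{proof}

\section{Analysis of explicit models}\label{s:ex}
\subsection{Crossing branches}
\begin{Pro}[One fast degree of freedom]
Let $n=1$ and $(q_*,z_*)\in\WW$ with $z_*\ne0$. The half-sheets cut the normal disc at $q_*$ into sectors. Two half-sheets are paired exactly when they bound a sector on which $\xi$ has the sign of $z_*$.
\end{Pro}
\begin{proof}
The function $\xi$ has no zero inside a sector. It changes sign across each half-sheet, since $(s,\rho,\xi)$ are coordinates there. The curve \eqref{e:fiber} lies in the sectors where $\xi z_*>0$. By Lemma~\ref{l:pair}, each of these contains exactly two end points of the curve, one near each side. These two are therefore joined by an arc.
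\end{proof}

The set $S\times\{0\}$ may be added to $\EE$, so almost surely no collision has $z_*=0$.

\begin{Exa}
Let $\xi=q_1q_2$ on $\R^2$. A trajectory arriving along the positive $q_1$-axis leaves along the positive $q_2$-axis if $z>0$, and along the negative one if $z<0$. It never continues straight and is never reflected. The same holds at any transversal crossing of two hypersurfaces. In the large penalty limit of \cite{PR} the variables $q$ and $z$ decouple. At a crossing they remain coupled through this rule.
\end{Exa}

\begin{Rem}
For general $n$, suppose that $d\xi(q_*)$ has rank $n-1$, and let $\mu$ be a unit vector orthogonal to its range. Suppose that the Hessian of $\mu\cdot\xi$ is indefinite on the plane $N\cap\ker d\xi(q_*)$. Apply the Morse lemma to $\mu\cdot\xi$, with the other components of $\xi$ as parameters. It turns \eqref{e:fiber} into the plane curve $u_1u_2=\eta\,\mu\cdot z_*+O(\eta^2)$. When $\mu\cdot z_*\ne0$, the same turning rule thus holds with $\mu\cdot z_*$ in place of $z$.
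\end{Rem}

\subsection{Loss of stability at the critical dimension}\label{s:sharp}
Take $d=2$, $n=1$, $U_\eta=0$, $\Gamma=0$ and
\[
\xi=u_1^2u_2,\qquad u_1=|q|^2-1,\qquad u_2=q_2 .
\]
The map $\xi$ is a polynomial, and (A1) holds because $\partial_{q_2}\xi\ge1$ for $|q|^2\ge2$. The set $S$ is the unit circle, so $\dim S=d-n$.

\begin{Pro}\label{p:sharp}
There is a non-empty open subset of $T\Sreg$ such that, whenever $X^\eta_0$ converges to one of its points, no subsequence of $q^\eta$ converges uniformly on $[0,1]$. In particular, tightness fails for some initial data satisfying {\rm (I2)}.
\end{Pro}
\begin{proof}
We work in $q_1>0$, where $(u_1,u_2)\in[0,\frac12]^2$ are smooth coordinates. For a large constant $A$, take the open set
\[
\tfrac14<u_1<\tfrac12,\qquad \dot u_1<0,\qquad |z-1|<\tfrac14,\qquad|\dot z|<\tfrac12,\qquad H_0>A^2 .
\]
On it $u_2=0$. Let $\theta$ be the exit time of $X^\eta$ from the region
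\[
0<u_1,u_2<\tfrac12,\qquad |z-1|<\tfrac12,\qquad |\dot z|<1 .
\]
The constants $C$ below do not depend on $A$. Before $\theta$, the constraint $u_1^2u_2=\eta z$ and conservation of energy give
\begin{equation}\label{e:ex}
u_1^2,\,u_2\ge\eta,\qquad \frac{2\dot u_1}{u_1}+\frac{\dot u_2}{u_2}=\frac{\dot z}z,\qquad A^2\le|v|^2\le2h^\eta_0+2\log\frac1\eta .
\end{equation}
If $\dot u_1$ vanished, we would have $|v|\le C<A$. Hence $\dot u_1<0$, and then $\dot u_2\ge-1$. The length of the path up to a time $t\le\theta$ is thus at most $C(1+t)$. Since $|v|\ge A$, we get $\theta\le C/A$, and the total length is at most $C$.

We next bound $\ddot z$. Put $\mathcal D=|\nabla\xi|^2+\eta^2$. Differentiating the constraint twice gives
\[
\ddot z=\frac{\eta}{\mathcal D}\Big(\xi''(\dot q,\dot q)-\frac{\xi''(\nabla\xi,\nabla\xi)}{\mathcal D}\Big).
\]
We have $|\xi''|\le C(u_1+u_2)$ and $\sqrt{\mathcal D}\ge c\,u_1(u_1+u_2)$. Consequently
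\[
\frac{\eta(u_1+u_2)}{\mathcal D}\le C,\qquad
\frac\eta{\sqrt{\mathcal D}}\le C\min(u_1,u_2)\le C\eta^{1/3},\qquad
\frac{\eta u_2}{\mathcal D}\le\frac{C\eta^{1/3}}{u_1}.
\]
Moreover $\xi''(\dot q,\dot q)=2u_2\dot u_1^2+4u_1\dot u_1\dot u_2+O(\sqrt{\mathcal D}|v|^2)$. By \eqref{e:ex}, the first two terms are $O(u_2(1+\dot u_1^2))$. Therefore
\[
|\ddot z|\le C+C\eta^{1/3}\big(|v|^2+|v|\,|\dot u_1|/u_1\big).
\]
Since $u_1$ is monotone, $\int_0^\theta|\dot u_1|/u_1\,dt\le\log(1/\eta)$. Thus $\int_0^\theta|\ddot z|\,dt\le C/A+o(1)$.

For large $A$ and small $\eta$, the exit must then occur through $u_2=\frac12$, before time $1$. While $u_2\ge\frac14$ we have $u_1^2\le6\eta$, hence $\mathcal D\le C\eta$ and $|v|^2\ge\log(1/\eta)-C$. The length of the path is bounded, so $q_2$ passes from $\frac14$ to $\frac12$ in a time $O(|\log\eta|^{-1/2})$. No subsequence is equicontinuous.

For the last claim, take $X_0$ with a smooth density of small support in the open set, and lift it to $T\Sigma_\eta$ by graph coordinates.
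\end{proof}

Table~\ref{t:sum} collects the three regimes.
\begin{table}[ht]
\centering
\begin{tabular}{|c|l|}
\hline
Singular set & Behavior as $\nu\to\infty$\\
\hline
$\dim S\le d-n-2$ & Constrained dynamics that never meets $S$\\
$\dim S=d-n-1$ & Constrained dynamics with the collision rule of Definition~\ref{d:eff}\\
$\dim S=d-n$ & Positions may fail to be tight\\
\hline
\end{tabular}
\caption{\label{t:sum}The IMMP process for $\xi$ analytic near $S$, under (A1) and either (I1) or (I2). The example in the last line has zero friction.}
\end{table}

\appendix
\section{Subanalytic sets}\label{s:app}
``Subanalytic'' means globally subanalytic. This class contains the semialgebraic sets and the graphs of analytic functions restricted to compact cubes. It is stable under Boolean operations, projections, closures and differentiation, and it admits finite analytic cell decompositions \cite{DrM,Val}. A subanalytic family is the family of fibers of a subanalytic set. We use four standard results.
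\begin{description}
\item[{\rm (F1)}] \emph{Uniform volume bounds} \cite{YC,Val}. For a subanalytic family of sets of dimension at most $j$, there is $C$ such that each member meets each ball of radius $r$ in $\HH^j$-measure at most $Cr^j$. A bounded subanalytic set of dimension at most $j$ is covered by $Cr^{-j}$ balls of radius $r$, for every $r\le1$.
\item[{\rm (F2)}] \emph{\L ojasiewicz inequality} \cite{DrM,Val}. Let $f\ge0$ be continuous and subanalytic on a compact set, with non-empty zero set. Then $\dist(\cdot,f^{-1}(0))\le Cf^{a}$ for some $a\in(0,1]$.
\item[{\rm (F3)}] \emph{Puiseux theorem with parameters} \cite{Paw,Val}. Let $f(s,\rho)$ be bounded, analytic and subanalytic on a band $\{s\in O,\ 0<\rho<r(s)\}$, with $O$ open and $r>0$ continuous. There are an integer $k$ and a relatively closed, nowhere dense subanalytic set $O'\subset O$ such that $f(s,t^k)$, $t>0$, extends analytically near $(s_0,0)$ for every $s_0\in O\setminus O'$.
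\item[{\rm (F4)}] \emph{Thom stratifications} \cite{Loi}. Let $f$ be a continuous real subanalytic function on a closed set. The set has a finite subanalytic $C^1$ stratification, compatible with any given subanalytic subset, such that $f$ is $C^1$ of constant rank on each stratum and Thom's condition holds. That is, if points $x_j$ of a stratum $A$ converge to a point $x$ of a stratum $A'$, then the distance from each vector of $\ker d_x(f|_{A'})$ to $\ker d_{x_j}(f|_A)$ tends to zero.
\end{description}

\end{document}
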